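# Exact No-Free-Lunch Laws for Tensor-Network Data with Arbitrary Quantum Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** No-free-lunch theorems for tensor-network data bound the risk of learning a Haar-random unitary, assuming that the hypothesis is a unitary that fits the training set. We determine the optimal risk when the hypothesis may be any quantum channel. We take $t$ independent, exactly labeled training states on $n$ qudits of dimension $d$, measure the risk by the infidelity, and let $n\to\infty$ with $t/d^n\to\alpha\in(0,1)$. For random unitary-embedded matrix product states and projected entangled-pair states of fixed bond dimension, on periodic lattices of any dimension, the optimal risk converges to an explicit Marchenko–Pastur expression. It depends on the networks only through their single-site purities. The optimal fidelity is linear in small $\alpha$, as in classical learning, whereas that of unitary hypotheses is quadratic. Fitting the noiseless labels exactly is also strictly suboptimal. For matrix product states, a larger bond dimension helps in the training data and hurts in the test data. Given two copies of the test state, the optimal risk falls to the classical value $1-\alpha$, which no fixed number of copies achieves for Haar-random test states. The proofs identify learning with a problem of quantum error correction. They also give a variational formula for the one-copy risk, with exponentially small error, for all data ensembles that are invariant under single-site unitaries.

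---

Tensor networks (TNs) describe quantum states of limited entanglement [1], and they serve as encodings and models in supervised and generative learning [2,3]. Random matrix product states (MPSs) and projected entangled-pair states (PEPSs) are the standard models of typical data of this kind [4,5]. A basic question is whether their structure makes prediction easier, and by how much.

No-free-lunch (NFL) theorems make such questions precise by averaging over all targets [6]. A classical learner that has seen a fraction $\alpha$ of the inputs has risk about $1-\alpha$ when the label set is large. For a Haar-random unitary in dimension $N$ and Haar-random test states, Poland, Beer and Osborne proved that $t$ examples leave a risk of at least $1-(t^2+N+1)/(N^2+N)$ [7]. This is about $1-\alpha^2$, with $\alpha=t/N$. Later work treats entangled references, finite measurements and other forms of access [8–10]. For Haar-random test states, applying a unitary estimate is known to be the best way to retrieve a stored unitary [11]. The risks of unitary hypotheses under many different test ensembles also agree up to constant factors [12,13].

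Wu, Ye, Deng and Yu asked how the bond and physical dimensions of TN data enter the NFL theorem [14]. They obtained lower bounds for MPSs and two-dimensional PEPSs at the training sizes $t=d^n-d^{n-k}$. Their hypothesis is a unitary that fits the data, and their calculation takes the unlearned subspace to be that of $n-k$ qudits. This leaves open the limit for general quantum models, which may use ancillas, measurements and resets. The deep quantum neural networks of Ref. [15] are of this type.

In this paper we find that limit for independent, exactly labeled training states. There are two difficulties. The optimization runs over all channels on an exponentially large space, and the span of random TN states is correlated with its own local rotations. We first solve the optimization for all ensembles that are invariant under single-site unitaries (Theorem 1). We then compute the correlations and obtain the exact asymptotic law for MPSs and PEPSs on periodic lattices of any dimension (Theorem 2). Finally we treat every fixed number of copies of the test state (Theorem 3). The results show that TN data are easier to predict than Haar-random data, and that unitary hypotheses miss this advantage.

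*Tensor network machine learning.*— Consider $n$ qudits of dimension $d\ge2$, and put $N=d^n$. The target $M$ is a Haar-random unitary. The training set is $\mathcal S=\{(\psi_j,M\psi_j)\}_{j=1}^t$, where the unit vectors $\psi_j$ are drawn independently from a training ensemble. The learner knows these vectors exactly, and it knows the test ensemble. It outputs a quantum channel $\Lambda$ that receives $m$ copies of a fresh test state $x$. We define

$$
R_M(\Lambda)=1-\mathbb E_x\,\langle x|M^\dagger\,\Lambda\big(|x\rangle\langle x|^{\otimes m}\big)\,M|x\rangle,
\qquad
R_m^*=\inf_{\text{learners}}\mathbb E_{M,\mathcal S}\,R_M(\Lambda).
\tag{1}
$$

The risk is the probability that the prediction fails a test for the correct output. For $m=1$ and a unitary hypothesis, it equals the squared trace-distance risk of Refs. [7,14].

We call an ensemble *locally scrambled* if it is invariant under products of single-site unitaries [12,16]. Let $P$ range over the $N^2$ generalized Pauli operators. The *Pauli weights* of the test and training ensembles are

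$$
w_P=\mathbb E|\langle x|P|x\rangle|^2,\qquad u_P=\mathbb E|\langle\psi_1|P|\psi_1\rangle|^2 .
$$

The *TN ensemble* with bond dimension $D\ge1$ lives on the periodic lattice $\mathbb Z_L^r$, so $n=L^r$. Bonds point in the positive coordinate directions. Each site carries an independent Haar unitary of size $dD^r$. It maps the incoming bonds and an ancilla in state $|0\rangle$ to the outgoing bonds and the physical qudit. We contract all bonds and normalize. The cases $r=1$ and $r=2$ are the MPSs and PEPSs of Ref. [14], and $D=1$ gives product states. These ensembles are locally scrambled.

As $L\to\infty$, the weight of a single-site Pauli operator converges (Lemma 4). We call the limit the *polarization*, and write $w$ for the test ensemble and $u$ for the training ensemble. The limiting mean purity of one site is $[1+(d^2-1)w]/d$. We will show that

$$
w=\frac1{dD^2+1}\quad\text{for MPSs},\qquad
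\frac{d-1}{d^2D^{2r}-1}\le w\le\frac1{dD^{2r}+1}\quad\text{for every } r .
\tag{2}
$$

The Haar ensemble has polarization zero.

*The general case.*— Let $\Pi$ project onto the span of the training inputs. Write $\Pi_P=P\Pi P^\dagger$ and $\tau=N^{-1}\mathrm{tr}$.

**Theorem 1.** *Let the training and test ensembles be locally scrambled, and let $1\le t\le N$. For probability distributions $p$ on the Pauli operators, put*

$$
H_p=\sum_P p_P\,w_P\,\Pi_P,\qquad \phi=\max_p\ \mathbb E\,\tau\big(\sqrt{H_p}\big).
$$

*Then*

$$
1-\phi^2-8\,(2/3)^{n/100}\ \le\ R_1^*\ \le\ 1-\phi^2 .
\tag{3}
$$

*Proof.* The full argument is in Sec. SI of the Supplemental Materials. Regard the training span as a quantum code, exposed to noise that applies $P$ with probability $w_P/N$. Within $1/N$, the optimal prediction fidelity is $t^2/N$ times the optimal entanglement fidelity of a recovery for this code. The recovery with Kraus operators

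$$
K_P=\sqrt{p_Pw_P}\;\Pi P^\dagger H_p^{-1/2},
\tag{4}
$$

followed by any unitary that fits the data, gives the upper bound. For the lower bound, the first-order conditions on $p$ supply a dual certificate. Its off-diagonal entries have mean zero by symmetry, and they concentrate. ∎

Equation (4) is a Petz recovery map [17] for reweighted error probabilities. Reweighting of this kind appears in the work of Belavkin and Tyson [18], and optimal recovery is a semidefinite program [19]. Theorem 1 shows that here one reweighting, chosen before the data are seen, is optimal up to an exponentially small error. No assumption is made on the geometry of the network or on its bond dimension.

*The MPS and PEPS cases.*— For $0<\alpha<1$, let

$$
\mu=(1-\alpha)\,\delta_0+\frac{\sqrt{[\,4\alpha-(s-1-\alpha)^2\,]_+}}{2\pi s}\,ds
$$

be the Marchenko–Pastur law. Let $\theta(s)$ be the indicator of $s>0$, and for $0\le u<1$ define

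$$
h_u(s)=1-\frac{(1-\alpha)(1-u)}{(1-u)(1-\alpha u)+us}.
\tag{5}
$$

**Theorem 2.** *Fix $d\ge2$. Let each of the training and test ensembles be a TN ensemble of fixed bond and lattice dimensions, or the Haar ensemble. Let their polarizations be $u$ and $w$, respectively. If $n\to\infty$ and $t/N\to\alpha\in(0,1)$, then $R_1^*\to1-F(\alpha,w,u)$, where*

$$
F(\alpha,w,u)=\max_{0\le\lambda\le1}\left[\int\sqrt{(1-\lambda)\,\theta(s)+\lambda\,w\,h_u(s)}\;d\mu(s)\right]^2 .
\tag{6}
$$

*Proof.* The details are in Secs. SII–SIV. We express the Pauli weights as percolation probabilities. This replaces the polyomino enumeration of Refs. [5,14] and works in every lattice dimension. We then show that the average of $\Pi_P$ over single-site errors is close to $h_u(S)$, where $S=\sum_j|\psi_j\rangle\langle\psi_j|$ has limiting spectrum $\mu$. An asymptotically optimal $p$ in Theorem 1 puts mass $1-\lambda$ on the identity and spreads the rest evenly over the sites. ∎

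The mechanism is as follows. A test state is found outside the training span with probability $1-\alpha$, and the labels do not determine the target there. When $n\gg1/\alpha$, however, the single-site rotations of the span cover almost the whole space. The learner can therefore move the state into the span at the price of one local error. Such an error leaves a TN state with mean squared overlap $w>0$ with the original. It leaves a Haar-random state almost orthogonal to the original.

**Corollary 1.** *In the setting of Theorem 2, let the test ensemble be a TN ensemble, so that $w>0$.*

*(a) $F=w(1-u)\,\alpha+O(\alpha^{3/2})$ as $\alpha\to0$. For every $\alpha$, $F$ is strictly increasing in $w$ and strictly decreasing in $u$.*

*(b) For Haar-random training states,*

$$
F(\alpha,w,0)=\alpha^2+\frac{w\,\alpha(1-\alpha)^2}{1-w\alpha}.
\tag{7}
$$

*(c) Among unital hypotheses, which include all unitaries and their mixtures, the optimal risk tends to $1-\alpha^2$. Among channels that reproduce every training label exactly, it tends to $1-F_{\rm fit}$, where*

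$$
F_{\rm fit}=\alpha^2+\frac{w(1-u)\,\alpha(1-\alpha)^2}{1-u\alpha},
\qquad\text{and}\qquad \alpha^2<F_{\rm fit}<F .
\tag{8}
$$

The corollary is proved in Sec. SIV. The expression (7) joins the two known laws: it is the quantum value $\alpha^2$ at $w=0$ and, formally, the classical value $\alpha$ at $w=1$. By Eq. (2), the linear term dominates until $\alpha$ is of order $1/(dD^{2r})$. This is how the bond and physical dimensions enter the NFL theorem. For MPSs, the limiting risk strictly increases with the bond dimension of the test states and strictly decreases with that of the training states. In particular, it is better to train on Haar-random states than on the test ensemble itself.

*The many-copy case.*— Every learner has risk at least $1-(t+1)/N$, however many copies it receives (Lemma 2). This is the classical NFL bound for permutations [7]. For TN data, a second copy is enough to reach it.

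**Theorem 3.** *Fix $d\ge2$ and $m$. Let the training ensemble be locally scrambled, and let $n\to\infty$ with $t/N\to\alpha\in(0,1)$.*

*(a) For a TN test ensemble of fixed bond and lattice dimensions, $R_m^*\to1-\alpha$ whenever $m\ge2$.*

*(b) For the Haar test ensemble, $R_m^*\to1-\alpha+\alpha(1-\alpha)^m$ whenever $m\ge1$.*

*Proof.* See Sec. SV. The average of the single-site swap operators distinguishes $x\otimes x$ from $(\Pi-\alpha)x\otimes x$. It can therefore stand in for a projector onto the unknown state. This yields a unitary that maps $x\otimes x$ close to $\alpha^{-1/2}\,\Pi x\otimes x$. For Haar-random states, it is asymptotically optimal to measure $\Pi$ on each copy and keep one that passes. ∎

The construction in (a) combines the idea of the product test [22] with that of quantum rewinding [23].

*Numerical results.*— The table evaluates the limiting fidelities for qubit MPSs with equal training and test ensembles. The intervals are the bounds $F_{\rm fit}<F(\alpha,w,w)<F(\alpha,w,0)$ from Corollary 1, rounded outward. No simulation is involved.

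| $\alpha$ | Best unitary | Best channel, $D=2$ | Best channel, $D=1$ | Two copies |
|---|---|---|---|---|
| 0.01 | 0.0001 | 0.00106–0.00120 | 0.00228–0.00338 | 0.01 |
| 0.1 | 0.01 | 0.0180–0.0192 | 0.0286–0.0380 | 0.1 |
| 0.5 | 0.25 | 0.263–0.265 | 0.283–0.300 | 0.5 |

At $\alpha=0.01$, the best channel for product states has more than 22 times the fidelity of the best unitary.

*Discussion.*— The one-copy advantage requires the removal of entropy. A unitary circuit with $a$ clean ancilla qubits, discarded at the end, has limiting fidelity at most $2^a\alpha^2$ (Sec. SIV). The advantage also leaves the sample cost exponential, since the fidelity never exceeds $(t+1)/N$. Our results are information-theoretic, and we make no claim that the optimal channels have small circuits. They concern the infidelity, which differs from the squared trace distance when the output is mixed. We have not treated labels known through finitely many measurements, or the optimal design of the training inputs.

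In summary, we have determined the asymptotically optimal risk of learning a random unitary from independent, exactly labeled MPS or PEPS data. The optimum is taken over all quantum channels, for every fixed number of test copies. With one copy, the optimal learner is an error-correcting decoder whose performance is set by single-site purities. With two or more, the gap between the quantum and classical NFL laws closes.

### References

[1] R. Orús, Nat. Rev. Phys. **1**, 538 (2019).

[2] E. M. Stoudenmire and D. J. Schwab, Adv. Neural Inf. Process. Syst. **29** (2016).

[3] Z.-Y. Han, J. Wang, H. Fan, L. Wang, and P. Zhang, Phys. Rev. X **8**, 031012 (2018).

[4] J. Haferkamp, C. Bertoni, I. Roth, and J. Eisert, PRX Quantum **2**, 040308 (2021).

[5] Z. Liu, Q. Ye, L.-W. Yu, L.-M. Duan, and D.-L. Deng, arXiv:2303.17452.

[6] D. H. Wolpert, Neural Comput. **8**, 1341 (1996).

[7] K. Poland, K. Beer, and T. J. Osborne, arXiv:2003.14103.

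[8] K. Sharma *et al.*, Phys. Rev. Lett. **128**, 070501 (2022).

[9] X. Wang, Y. Du, Z. Tu, Y. Luo, X. Yuan, and D. Tao, arXiv:2306.03481.

[10] X. Wang, Y. Du, K. Liu, Y. Luo, B. Du, and D. Tao, arXiv:2405.07226.

[11] A. Bisio, G. Chiribella, G. M. D'Ariano, S. Facchini, and P. Perinotti, Phys. Rev. A **81**, 032324 (2010).

[12] M. C. Caro *et al.*, Nat. Commun. **14**, 3751 (2023).

[13] J. Favre, A. Angrisani, and Z. Holmes, arXiv:2610.03690.

[14] J.-C. Wu, Q. Ye, D.-L. Deng, and L.-W. Yu, arXiv:2412.05674.

[15] K. Beer *et al.*, Nat. Commun. **11**, 808 (2020).

[16] W.-T. Kuo, A. A. Akhtar, D. P. Arovas, and Y.-Z. You, Phys. Rev. B **101**, 224202 (2020).

[17] D. Petz, Q. J. Math. **39**, 97 (1988); H. Barnum and E. Knill, J. Math. Phys. **43**, 2097 (2002).

[18] V. P. Belavkin, Stochastics **1**, 315 (1975); J. Tyson, J. Math. Phys. **51**, 092204 (2010).

[19] A. S. Fletcher, P. W. Shor, and M. Z. Win, Phys. Rev. A **75**, 012338 (2007).

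[20] A. Ambainis, A. W. Harrow, and M. B. Hastings, Commun. Math. Phys. **310**, 25 (2012).

[21] B. Collins, J. Yao, and W. Yuan, arXiv:2112.05995; W. Yuan, arXiv:2610.33687.

[22] A. W. Harrow and A. Montanaro, J. ACM **60**, 3 (2013).

[23] J. Watrous, SIAM J. Comput. **39**, 25 (2009).

[24] H. Barnum, C. A. Fuchs, R. Jozsa, and B. Schumacher, Phys. Rev. A **54**, 4707 (1996).

[25] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities* (Oxford, 2013), Theorem 3.1.

[26] R. T. Powers and E. Størmer, Commun. Math. Phys. **16**, 1 (1970).

[27] A. W. Harrow and R. A. Low, Commun. Math. Phys. **291**, 257 (2009).

[28] R. Ahlswede and A. Winter, IEEE Trans. Inf. Theory **48**, 569 (2002).

[29] A. Nica and R. Speicher, *Lectures on the Combinatorics of Free Probability* (Cambridge, 2006).

[30] P. Flajolet, Discrete Math. **32**, 125 (1980).

[31] M. Bożejko, B. Kümmerer, and R. Speicher, Commun. Math. Phys. **185**, 129 (1997).

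---

# Supplemental Materials

We write $\|A\|$ for the operator norm, $\|A\|_1=\mathrm{tr}|A|$, $\|A\|_\tau^2=\tau(A^\dagger A)$ and $\Pi^\perp=I-\Pi$. Inverse square roots are taken on the support.

The Pauli operators are the products $\bigotimes_vX^{a_v}Z^{b_v}$ of shift and clock matrices, and $|P|$ is the size of the support of $P$. They form an orthonormal basis for $\tau(A^\dagger B)$ and commute up to phases. For $P\ne Q$, some Pauli operator has different commutation phases with $P$ and with $Q$.

We use two standard inequalities.

- **Efron–Stein** [25]. Let $f$ be a square-integrable complex function of independent variables, and let $f_j$ be independent of the $j$th variable, as a function. Then $\mathbb E|f-\mathbb Ef|^2\le\sum_j\mathbb E|f-f_j|^2$.
- **Powers–Størmer** [26]. For $A,B\ge0$, one has $\mathrm{tr}(\sqrt A-\sqrt B)^2\le\|A-B\|_1$. Consequently,

$$
|\tau(\sqrt A)-\tau(\sqrt B)|\le\|A-B\|_\tau^{1/2}.
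\tag{S1}
$$

## SI. No-free-lunch theory for locally scrambled data

### A. The Pauli weights

Put $\eta=(2/3)^{n/100}$ and $\mathcal L=\{P:|P|\le n/100\}$. The binary entropy of $1/100$ is less than $0.09$, so

$$
|\mathcal L|\le2^{0.09n}d^{0.02n}\le N^{1/8}.
$$

We also have $N^{-1/16}\le\eta$.

**Lemma 1.** *Let $x$ and $y$ be independent samples from a locally scrambled ensemble with weights $w_P$.*

*(a) $\mathbb E|x\rangle\langle x|=I/N$ and $\sum_Pw_P=N$. For every $A$, $\ \mathbb E|\langle x|A|x\rangle|^2=\sum_Pw_P|\tau(AP)|^2$.*

*(b) The weight $w_P$ depends only on the support of $P$. It is at most $\eta$ for $P\notin\mathcal L$.*

*(c) Any $t\le N$ independent samples are almost surely linearly independent and pairwise nonorthogonal.*

*(d) For every $B$, $\ \mathbb E|\langle x|B|y\rangle|^4\le2\eta\|B\|^4/N$.*

*Proof.* (a) The mean state commutes with all Pauli operators, so it is $I/N$. Parseval's identity gives the sum of the weights. Expand $A=\sum_P\tau(AP)P^\dagger$. Each cross term acquires a nontrivial phase when a suitable Pauli operator is applied to $x$, so its mean is zero.

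(b) The Pauli operators with support $\Omega$ span an irreducible representation of $U(d)^n$. By Schur's lemma they have a common weight $w_\Omega$. Parseval's identity for the reduced state $\rho_\Omega$ gives

$$
(d^2-1)^{|\Omega|}w_\Omega\le d^{|\Omega|}\,\mathbb E\,\mathrm{tr}\rho_\Omega^2\le d^{|\Omega|}.
$$

Hence $w_\Omega\le(2/3)^{|\Omega|}$.

(c) For fixed unit vectors $a$ and $x$, the function $U\mapsto\langle a|U|x\rangle$ is real analytic on the connected group $U(d)^n$. Its mean square is $1/N$, so its zero set is null. Thus a sample almost surely avoids any fixed hyperplane.

(d) Put $\sigma=\mathbb E|x\rangle\langle x|^{\otimes2}$. The expectation equals $\mathrm{tr}[\sigma B^{\otimes2}\sigma B^{\dagger\otimes2}]$, which is at most $\|B\|^4\,\mathrm{tr}\sigma^2$. Applying (a) to $A=|y\rangle\langle y|$ gives

$$
\mathrm{tr}\sigma^2=N^{-2}\sum_Pw_P^2\le N^{-2}(|\mathcal L|+\eta N)\le2\eta/N .\qquad∎
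$$

### B. The risk function

Given $\mathcal S$, choose a unitary $V$ with $V\Pi=M\Pi$. Every hypothesis can be written as $\Lambda(\cdot)=V\mathcal K(\cdot)V^\dagger$. Let $K_k$ be Kraus operators of the channel $\mathcal K$, and define

$$
\Phi(\mathcal K)=\sum_k\mathbb E_x\,|\langle x|\Pi K_k|x^{\otimes m}\rangle|^2 .
$$

**Lemma 2.** *For a locally scrambled test ensemble and any $t$ linearly independent training inputs,*

$$
\Phi(\mathcal K)\le1-\mathbb E[R_M(\Lambda)\mid\mathcal S]\le\Phi(\mathcal K)+1/N,
\qquad \Phi(\mathcal K)\le t/N .
$$

*Proof.* As in Refs. [7,8], conditionally on $\mathcal S$ we have $V^\dagger M=\Pi+U_\perp$, where $U_\perp$ is a Haar unitary on $\ker\Pi$. If $t=N$ this term is absent. Otherwise, averaging over $U_\perp$ removes the cross terms and adds to $\Phi$ the quantity

$$
\sum_k\mathbb E_x\frac{\|\Pi^\perp x\|^2\,\|\Pi^\perp K_kx^{\otimes m}\|^2}{N-t}\le\frac{\mathbb E_x\|\Pi^\perp x\|^2}{N-t}=\frac1N .
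$$

Cauchy–Schwarz gives $\Phi\le\mathbb E_x\|\Pi x\|^2=t/N$, as in the fidelity limit for compression [24]. ∎

For $m=1$, Lemma 1(a) gives

$$
\Phi(\mathcal K)=\sum_{k,P}w_P\,|\tau(K_kP\Pi)|^2 .
\tag{S2}
$$

This is $t^2/N$ times the entanglement fidelity, on the state $\Pi/t$, of the Pauli channel with probabilities $w_P/N$ followed by $\mathcal K$. By Parseval's identity, the terms with $P\notin\mathcal L$ contribute at most $\eta\sum_k\|\Pi K_k\|_\tau^2\le\eta$. Therefore

$$
\Phi(\mathcal K)\le\eta+\sum_k\sum_{P\in\mathcal L}w_P\,|\tau(K_kP\Pi)|^2 .
\tag{S3}
$$

### C. A Bessel inequality

**Lemma 3.** *Let the training ensemble be locally scrambled. Let $G=G(\Pi)\ge0$ be a measurable matrix function of a projector, with $G(Q\Pi Q^\dagger)=QG(\Pi)Q^\dagger$ for all Pauli operators $Q$. Suppose that $\|G\|\le b$, and that $\|G(\Pi)-G(\Pi')\|_1\le b$ whenever $\Pi-\Pi'$ is a rank-one projector. Put*

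$$
\kappa=\max_Pw_P\,\mathbb E\,\tau(G\Pi_P).
$$

*There is a random variable $\Delta\ge0$ with $\mathbb E\Delta\le2bN^{-3/8}$ such that, simultaneously for all matrices $K$,*

$$
\sum_{P\in\mathcal L}w_P\,|\tau(KG^{1/2}P\Pi)|^2\le(\kappa+\Delta)\,\|K\|_\tau^2 .
$$

*Proof.* The left side is at most $\|\Gamma\|\,\|K\|_\tau^2$, where

$$
\Gamma_{PQ}=\sqrt{w_Pw_Q}\;\tau(P^\dagger GQ\Pi),\qquad P,Q\in\mathcal L,
$$

is the Gram matrix of the operators $\sqrt{w_P}\,G^{1/2}P\Pi$.

For $P\ne Q$, applying a suitable Pauli operator to all training inputs multiplies $\Gamma_{PQ}$ by a nontrivial phase and preserves its law. Thus $\mathbb E\Gamma$ is diagonal, with norm at most $\kappa$.

Deleting one input removes a rank-one projector from $\Pi$, and so changes each entry by at most $2b/N$. By Efron–Stein, each entry has variance at most $4b^2/N$. Take $\Delta$ to be the Frobenius norm of $\Gamma-\mathbb E\Gamma$. Then $\mathbb E\Delta\le2b|\mathcal L|N^{-1/2}$. ∎

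### D. Proof of Theorem 1

*Upper bound on the risk.* The operators (4), together with the projector onto $\ker H_p$, form a channel. Keep only the terms of Eq. (S2) that pair $K_P$ with $P$. By Jensen's inequality,

$$
\Phi\ge\sum_Pp_P\big[w_P\,\tau(\Pi_PH_p^{-1/2})\big]^2\ge\big[\tau(\sqrt{H_p})\big]^2 .
$$

Average over the inputs and apply Jensen's inequality again. Lemma 2 gives $R_1^*\le1-\phi^2$.

*Lower bound on the risk.* Put $\epsilon=N^{-1/8}$. Choose $p$ to maximize $\mathbb E\,\tau(Y)$, where $Y=(H_p+\epsilon)^{1/2}$. The derivative in the direction of the point mass at any $P$ is nonpositive. Hence

$$
w_P\,\mathbb E\,\tau(Y^{-1}\Pi_P)\le\mathbb E\,\tau(Y^{-1}H_p)\le\mathbb E\,\tau(Y)\le\phi+\sqrt\epsilon .
\tag{S4}
$$

We apply Lemma 3 to $G=Y^{-1}$. This function is covariant because Pauli operators commute up to phases. Removing a rank-one projector from $\Pi$ changes $H_p$ by at most $1$ in trace norm. The formula

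$$
G=\frac1\pi\int_0^\infty(H_p+\epsilon+s)^{-1}s^{-1/2}\,ds
$$

and the resolvent identity show that $G$ then changes by at most $\epsilon^{-3/2}/2$ in trace norm. So we may take $b=\epsilon^{-3/2}$, which gives $\mathbb E\Delta\le2N^{-3/16}$.

Use $K=K_kY^{1/2}$ and sum over $k$. Since $\sum_k\|K_kY^{1/2}\|_\tau^2=\tau(Y)\le\sqrt2$, Eq. (S3) gives

$$
\Phi(\mathcal K)\le\eta+\kappa\,\tau(Y)+\sqrt2\,\Delta
$$

for every channel $\mathcal K$. Now use Eq. (S4), Lemma 2 and $\phi\le1$:

$$
1-R_1^*\le(\phi+N^{-1/16})^2+3N^{-3/16}+\eta+N^{-1}\le\phi^2+8\eta .\qquad∎
$$

## SII. Pauli weights of MPSs and PEPSs

**Definition 1.** A sequence of locally scrambled ensembles is *regular with polarization* $w\in[0,1/3]$ if, as $n\to\infty$,

- (R1) $\max_v|w_{\{v\}}-w|\to0$;
- (R2) $\max_{|\Omega|\ge2}w_\Omega\le w/2+o(1)$;
- (R3) $n^{-2}\sum_{v\ne v'}|w_{\{v,v'\}}-w^2|\to0$.

The Haar ensemble has $w_P=1/(N+1)$ for $P\ne I$, so it is regular with $w=0$. Regularity, with $w>0$, is the only property of TN ensembles used in the later sections.

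**Lemma 4.** *For fixed $d\ge2$, $D\ge1$ and $r\ge1$, the TN ensemble is regular, and its polarization satisfies Eq. (2).*

The rest of this section proves the lemma. Local scrambling follows from the invariance of the Haar measure at each site.

### A. Mapping to percolation

We use the Pauli expansion familiar from random circuits [27]. Let $U=\bigotimes_vU_v$. The unnormalized state is $\Psi=(\mathrm{tr}_{\mathcal B}U)|0\cdots0\rangle$, where $\mathcal B$ is the space of all bonds. The Pauli operators $Q$ on $\mathcal B$ satisfy

$$
\frac1{\dim\mathcal B}\sum_QQ^\dagger U^\dagger Q=I_{\mathcal B}\otimes\mathrm{tr}_{\mathcal B}U^\dagger .
$$

Inserting this identity and expanding on the ancillas gives

$$
\langle\Psi|P|\Psi\rangle=\sum_{\text{labelings}}\ \prod_v\frac1q\,\mathrm{tr}\big(Q_v^{{\rm in}\dagger}U_v^\dagger Q_v^{\rm out}U_v\big),\qquad q=dD^r .
$$

A labeling assigns a Pauli operator to each bond and a diagonal Pauli operator to each ancilla. The physical legs carry $P$. The operators $Q_v^{\rm in}$ and $Q_v^{\rm out}$ collect the labels on the inputs and outputs of $U_v$.

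The factor at $v$ is $1$ if both operators are the identity, and $0$ if exactly one is. The other factors are matrix elements of the adjoint representation of $U(q)$. By Schur orthogonality they are centered and uncorrelated, with variance $1/(q^2-1)$. In particular $\mathbb E\|\Psi\|^2=1$, and by analyticity $\Psi\ne0$ almost surely.

Give each site an independent *mark*, a uniformly random nonidentity Pauli operator on its inputs. Call a site *good* if the ancilla factor of its mark is diagonal. This has probability

$$
\gamma=\frac{dD^{2r}-1}{q^2-1}<\frac1d .
$$

Call a set of sites good if all its sites are good. Call a bond *open* if its factor in the mark of its head is not the identity. For a set $A$ of sites, let $\partial A$ be the set of tails of open bonds that point into $A$.

A labeling is determined by the set $A$ of sites with nonidentity input, together with those inputs. It contributes $(q^2-1)^{-|A|}$ to the second moment if $A$ is also the set of sites with nonidentity output, and zero otherwise. For $P$ with support $\Omega$, it follows that

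$$
\mathbb E|\langle\Psi|P|\Psi\rangle|^2=\mathbb E\,\#\{A\text{ good}:\ A=\Omega\cup\partial A\}.
\tag{S5}
$$

### B. Removing the loops

Let $C(\Omega)$ be the set of sites joined to $\Omega$ by a directed open path, including $\Omega$ itself. Put $c_\Omega=\Pr[C(\Omega)\text{ is good}]$. Explore the cluster by revealing one mark at a time. Each newly revealed site is good with conditional probability $\gamma$. Hence, for fixed $\Omega$,

$$
\Pr\big[C(\Omega)\text{ is good and }|C(\Omega)|\ge j\big]\le d^{-j}.
\tag{S6}
$$

The set $C(\Omega)$ is the least solution of $A=\Omega\cup\partial A$. From any site of any solution $A$, one can follow open bonds inside $A$ until reaching $\Omega$ or a cycle. So $A$ is the union of $C(\Omega)$ and the clusters of some strongly connected components of the open graph that contain cycles. Let $\nu$ be the number of such components whose clusters are good. There are at most $2^\nu-1$ good solutions other than $C(\Omega)$.

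A directed cycle on the torus has at least $L$ sites. Choosing one site from each of $k$ distinct components counted by $\nu$ therefore gives a set whose cluster is good and has at least $kL$ sites. By Eq. (S6), $\mathbb E\binom\nu k\le(nd^{-L})^k/k!$. Summing over $k\ge1$ gives

$$
0\le\mathbb E|\langle\Psi|P|\Psi\rangle|^2-c_\Omega\le\delta:=\exp(nd^{-L})-1 .
\tag{S7}
$$

Since $n=L^r$, we have $\delta\to0$. The case $P=I$ says that $\|\Psi\|^2$ has variance at most $\delta$. This extends the bound $O(0.7^L)$ of Ref. [5], proved there for $r=2$. Normalization changes each weight by at most $\mathbb E\,|\|\Psi\|^4-1|\le\sqrt{\delta(4+\delta)}$. Consequently $\max_\Omega|w_\Omega-c_\Omega|\to0$.

### C. The polarization

Define $w$ as the probability that the cluster of the origin is good in the same model on $\mathbb Z^r$.

The origin is good with all incoming bonds closed with probability $a=(d-1)/(q^2-1)$. If it is good and has an open incoming bond, the cluster of the tail of the first such bond must also be good. That cluster does not involve the mark of the origin. Hence

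$$
a\le w\le a+(\gamma-a)w,
$$

with equality on the right for $r=1$. Since $a/(1-\gamma+a)=1/(dD^{2r}+1)$, this is Eq. (2). It also gives $0<w\le1/3$.

To check regularity, put $\ell=\lfloor\sqrt L\rfloor$ and take $L>2\ell$. Let $E_v$ be the event that $C(\{v\})$ is good and has at most $\ell$ sites. It depends only on the marks in the window $v-\{0,\dots,\ell\}^r$, and it has the same probability on the torus as on $\mathbb Z^r$. By Eq. (S6), it differs from the event that $C(\{v\})$ is good by an event of probability at most $d^{-\ell}$. This proves (R1).

Of two distinct sites, one lies outside the window of the other. Say that $v'$ lies outside the window of $v$. If $\Omega$ contains both, then

$$
c_\Omega\le\Pr[E_v\text{ and }v'\text{ is good}]+d^{-\ell}\le\gamma w+d^{-\ell}.
$$

This proves (R2). For all but a vanishing fraction of the pairs, the two windows are disjoint, so $E_v$ and $E_{v'}$ are independent. This proves (R3). ∎

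## SIII. The span of the training set

In this section $d$ is fixed, the training ensemble is locally scrambled, and $t/N\to\alpha\in(0,1)$. We need the joint behavior of $S=\sum_j|\psi_j\rangle\langle\psi_j|$ and $PSP^\dagger$. For product states of growing local dimension, the spectrum of $S$ alone is studied in Refs. [20,21].

### A. Mixed moments

Let $NC(\ell)$ be the set of noncrossing partitions of $\{1,\dots,\ell\}$.

**Lemma 5.** *For fixed $j,k\ge0$, uniformly in $P$,*

$$
\mathbb E\,\tau(S^jPS^kP^\dagger)=\sum_{\pi\in NC(j+k)}\alpha^{|\pi|}\,u_P^{\,b(\pi)}+o(1).
\tag{S8}
$$

*Here $|\pi|$ is the number of blocks, and $b(\pi)$ is the number of blocks that meet both $\{1,\dots,j\}$ and its complement.*

*Proof.* **Step 1: the norm.** We have $\mathbb E\,e^{|\psi_1\rangle\langle\psi_1|}=[1+(e-1)/N]I$. Apply the Golden–Thompson inequality $\mathrm{tr}\,e^{A+B}\le\mathrm{tr}(e^Ae^B)$ once for each sample, as in Ref. [28]. This gives $\mathbb E\,\mathrm{tr}\,e^S\le6N$. Hence $\mathbb E\|S\|^\ell=O(n^\ell)$ for every fixed $\ell$.

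**Step 2: quadratic forms.** A *word* is a product $W=\prod_{a=1}^\ell A_aSA_a^\dagger$ of fixed length, with $A_a\in\{I,P\}$. Applying a Pauli operator to all inputs conjugates $W$ by that operator. So $\mathbb EW=\mathbb E\tau(W)\,I$.

Let $S^-$ and $W^-$ be obtained by deleting $\psi_1$. Then $W-W^-$ is a sum of $2^\ell-1$ terms of the form $c\,B_1|\psi_1\rangle\langle\psi_1|B_2$. The matrices $B_1$ and $B_2$ do not depend on $\psi_1$, and each of $|c|$, $\|B_1\|$ and $\|B_2\|$ is at most $(1+\|S^-\|)^\ell$. In particular,

$$
|\mathbb E\tau(W)-\mathbb E\tau(W^-)|\le n^{O(1)}/N .
\tag{S9}
$$

Let $\psi$ be a fresh sample and let $A,A'\in\{I,P\}$. Conditionally on $S^-$, Cauchy–Schwarz and Lemma 1(d) give

$$
\mathbb E\,|\langle\psi|A^\dagger B_1|\psi_1\rangle\langle\psi_1|B_2A'|\psi\rangle|^2\le2\eta\|B_1\|^2\|B_2\|^2/N .
$$

Apply Efron–Stein conditionally on $\psi$, and use $t\le N$ and Step 1. We obtain

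$$
\mathbb E\,\big|\langle\psi|A^\dagger WA'|\psi\rangle-\mathbb E\tau(W)\,\langle\psi|A^\dagger A'|\psi\rangle\big|^2\le n^{O(1)}\eta .
\tag{S10}
$$

The same bound holds with $t-1$ samples, and hence with $W^-$ and $\psi_1$ in place of $W$ and $\psi$.

**Step 3: recursion.** Take $\ell=j+k\ge1$, with $A_a=I$ for $a\le j$ and $A_a=P$ for $a>j$. By symmetry, the first factor $S$ may be replaced by $t|\psi_1\rangle\langle\psi_1|$ inside the expectation. Expand each remaining factor as $S^-+|\psi_1\rangle\langle\psi_1|$. Then

$$
\mathbb E\tau(W)=\frac tN\sum_{1=a_1<\dots<a_h\le\ell}\mathbb E\prod_{i=1}^h\langle\psi_1|A_{a_i}^\dagger W_i^-A_{a_{i+1}}|\psi_1\rangle .
$$

The sum includes all $h\ge1$, and $A_{a_{h+1}}$ means $A_1$. The word $W_i$ is the part strictly between positions $a_i$ and $a_{i+1}$, and $W_h$ is the part after $a_h$.

Use Eqs. (S9) and (S10) to replace each $W_i^-$ by the scalar $\mathbb E\tau(W_i)$. By Cauchy–Schwarz and Step 1, the total error is at most $n^{O(1)}\sqrt\eta=o(1)$. The remaining factor is

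$$
\mathbb E\prod_i\langle\psi_1|A_{a_i}^\dagger A_{a_{i+1}}|\psi_1\rangle .
$$

It equals $u_P$ if $\{a_1,\dots,a_h\}$ meets both $\{1,\dots,j\}$ and its complement, and it equals $1$ otherwise.

Each $W_i$ again has the form $S^{j'}PS^{k'}P^\dagger$. The sum in Eq. (S8) satisfies the same recursion, obtained by splitting off the block that contains $1$. Induction on $\ell$ completes the proof. ∎

### B. Correlation of the span with its rotations

The Marchenko–Pastur law has moments $\int s^\ell d\mu=\sum_{\pi\in NC(\ell)}\alpha^{|\pi|}$ [29]. Let $J$ be the symmetric tridiagonal operator on the orthonormal basis $e_0,e_1,\dots$ with

$$
J_{00}=\alpha,\qquad J_{ii}=1+\alpha\ \ (i\ge1),\qquad J_{i,i+1}=\sqrt\alpha .
$$

For $0\le z\le1$, put $T_ze_i=z^ie_i$. Thus $T_z$ is a self-adjoint contraction and $T_z^2=T_{z^2}$. It is the analog for $\mu$ of the free Ornstein–Uhlenbeck semigroup [31].

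We use the usual encoding of partitions by paths [30]. Read a noncrossing partition from left to right, and record the number of blocks begun but not finished. There are four kinds of element:

- A singleton gives a level step of weight $\alpha$.
- The first element of a larger block gives an up step of weight $\sqrt\alpha$.
- The last element of a larger block gives a down step of weight $\sqrt\alpha$.
- Any other element gives a level step of weight $1$, at positive height.

The encoding is bijective, because a continuing element must join the most recent unfinished block. The height after $j$ steps is $b(\pi)$. Hence

$$
\sum_{\pi\in NC(j+k)}\alpha^{|\pi|}z^{b(\pi)}=\langle J^je_0,T_zJ^ke_0\rangle .
\tag{S11}
$$

In particular, the cyclic vector $e_0$ has spectral measure $\mu$. We identify $f\in L^2(\mu)$ with $f(J)e_0$.

Call a real function on $[0,\infty)$ *admissible* if it is a bounded continuous function plus a multiple of $1-\theta$. Note that $\Pi=\theta(S)$.

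**Lemma 6.** *For admissible $f$ and $g$, uniformly in $P$,*

$$
\mathbb E\,\tau\big(f(S)Pg(S)P^\dagger\big)=\langle f,T_{u_P}g\rangle+o(1).
\tag{S12}
$$

*Moreover, $T_z\theta=h_z$ and $\int h_z\,d\mu=\alpha$ for $0\le z<1$.*

*Proof.* For polynomials, Eq. (S12) follows from Eqs. (S8) and (S11). In particular, the mean spectral distribution $\mu_n$ of $S$ converges in moments to the compactly supported law $\mu$. Integrals of continuous functions of polynomial growth therefore converge. By Lemma 1(c), we also have $\mu_n(\{0\})=1-t/N\to\mu(\{0\})$.

It follows that $\|f-f_0\|_{L^2(\mu_n)}\to\|f-f_0\|_{L^2(\mu)}$ for every admissible $f$ and polynomial $f_0$. The two bilinear forms in Eq. (S12) have norm at most $1$ on $L^2(\mu_n)$ and $L^2(\mu)$, respectively. Polynomials are dense in $L^2(\mu)$, so Eq. (S12) extends to admissible functions, uniformly in $P$.

Put $\xi_z=\sum_i(-z\sqrt\alpha)^ie_i$. A row-by-row calculation gives

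$$
\big[zJ+(1-z)(1-\alpha z)\big]\xi_z=(1-z)\,e_0 .
\tag{S13}
$$

So $J\xi_1=0$, and by the three-term recurrence $\xi_1$ spans the kernel. Since $\|\xi_1\|^2=1/(1-\alpha)$, the function $1-\theta$ corresponds to $(1-\alpha)\xi_1$. Its image under $T_z$ is $(1-\alpha)\xi_z$, which by Eq. (S13) corresponds to $1-h_z$. Finally, $T_z$ fixes the constant function and is self-adjoint. This gives both remaining claims. ∎

## SIV. Average risk for MPS and PEPS data

Assume now that the training and test ensembles are regular, with polarizations $u$ and $w$. By Lemma 4, this covers the setting of Theorem 2.

### A. Two estimates

With $y_z=zs/(1-z)$, we can write

$$
h_z(s)=\frac{\alpha(1-z)+y_z}{1-\alpha z+y_z}.
$$

For $0\le z\le u\le1/3$, it follows that

$$
h_z(s)\le\frac{\alpha+y_u}{1+y_u}\le\frac{h_u(s)}{1-u}\le2h_u(s).
$$

Let $f\ge0$ be admissible. For $P\ne I$, Lemma 6 gives $\mathbb E\,\tau(f(S)\Pi_P)=\int fh_{u_P}\,d\mu+o(1)$. Use (R1) when $|P|=1$. When $|P|\ge2$, use (R2) for both ensembles, the last display, and the continuity of $h_z$ in $z$. We obtain the first estimate:

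$$
\max_{P\ne I}\ w_P\,\mathbb E\,\tau\big(f(S)\Pi_P\big)\le w\int fh_u\,d\mu+o(1).
\tag{S14}
$$

Let $Z_v$ be the clock operator at site $v$, and put $\overline\Pi=n^{-1}\sum_v\Pi_{Z_v}$. The second estimate is

$$
\mathbb E\,\|\overline\Pi-h_u(S)\|_\tau^2\to0 .
\tag{S15}
$$

To prove it, apply Lemma 6 with $P=Z_v^\dagger Z_{v'}$ and use (R3). The $n$ terms with $v=v'$ are negligible, so

$$
\mathbb E\,\tau(\overline\Pi^{\,2})\to\langle\theta,T_{u^2}\theta\rangle=\langle h_u,h_u\rangle .
$$

By Lemma 6 and (R1), both $\mathbb E\,\tau(h_u(S)\overline\Pi)$ and $\mathbb E\,\tau(h_u(S)^2)$ have the same limit. Expanding the square proves Eq. (S15).

### B. Proof of Theorem 2

By Theorem 1, it suffices to show that $\phi\to\sqrt F$. Put $g_\lambda=(1-\lambda)\theta+\lambda wh_u$.

Choose $p_I=1-\lambda$ and $p_{Z_v}=\lambda/n$. By (R1) and Eq. (S15), $\mathbb E\|H_p-g_\lambda(S)\|_\tau\to0$. Equation (S1) and Lemma 6 then give $\mathbb E\,\tau(\sqrt{H_p})\to\int\sqrt{g_\lambda}\,d\mu$. Thus $\liminf\phi\ge\sqrt F$.

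For the reverse inequality, first suppose that $w>0$. Let $\lambda_*$ be a maximizer in Eq. (6). We have

$$
h_u(s)\ge h_u(0)=\frac{\alpha(1-u)}{1-\alpha u}>0 .
$$

The atom of $\mu$ contributes a positive multiple of $\sqrt\lambda$ to the integral, so $\lambda_*>0$. Hence $y=\sqrt{g_{\lambda_*}}$ is bounded away from zero, and both $y$ and $1/y$ are admissible. First-order optimality gives $\int(g_\lambda-g_{\lambda_*})/y\,d\mu\le0$ for every $\lambda\in[0,1]$. At $\lambda=0$ and $\lambda=1$, this says

$$
\int\frac\theta y\,d\mu\le\sqrt F,\qquad w\int\frac{h_u}y\,d\mu\le\sqrt F .
\tag{S16}
$$

For any $p$, expanding $\|H_p^{1/2}y(S)^{-1/2}-y(S)^{1/2}\|_\tau^2\ge0$ gives

$$
2\,\tau(\sqrt{H_p})\le\tau\big(y(S)\big)+\sum_Pp_Pw_P\,\tau\big(y(S)^{-1}\Pi_P\big).
$$

The mean of the first term tends to $\sqrt F$. The mean of the second is at most $\sqrt F+o(1)$, uniformly in $p$. This follows from Eq. (S16), using Lemma 6 for $P=I$ and Eq. (S14) for $P\ne I$. Thus $\limsup\phi\le\sqrt F$.

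If $w=0$, Eq. (S14) holds with any $w'>0$ on its right side. The same argument gives $\limsup\phi^2\le F(\alpha,w',u)$, and we let $w'\downarrow0$. ∎

### C. Proof of Corollary 1

**(a)** Separate the atom of $\mu$ and use $g_\lambda\le1$. This gives

$$
(1-\alpha)\sqrt{wh_u(0)}\le\sqrt F\le\alpha+(1-\alpha)\sqrt{wh_u(0)},
$$

and hence the expansion. Strict monotonicity in $w$ follows from $\lambda_*>0$.

For monotonicity in $u$, note that $1/(1-h_u(s))$ is affine in $s$. Its intercept decreases with $u$, and its slope increases. For $u'<u$, the function $h_u-h_{u'}$ therefore changes sign once, from negative to positive, at some $s_0>0$. Its mean is zero by Lemma 6.

Let $g$ and $g'$ be the functions $g_\lambda$ for $u$ and $u'$, at a value $\lambda>0$ that is optimal for $u$. The function $g'$ is positive and nondecreasing. Strict concavity of the square root gives

$$
\int(\sqrt g-\sqrt{g'})\,d\mu<\frac12\int(g-g')\Big(\frac1{\sqrt{g'}}-\frac1{\sqrt{g'(s_0)}}\Big)d\mu\le0 .
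$$

So $F(\alpha,w,u)<F(\alpha,w,u')$.

**(b)** For $u=0$ we have $h_0=\alpha$. The integral in Eq. (6) is $\alpha\sqrt A+(1-\alpha)\sqrt B$, where $B=\lambda w\alpha$ and $A=1-\lambda+B$. The constraints are

$$
A+\frac{1-w\alpha}{w\alpha}\,B=1,\qquad0\le B\le A .
$$

Cauchy–Schwarz bounds the square of the integral by the right side of Eq. (7). Equality holds when $\sqrt{B/A}=w(1-\alpha)/(1-w\alpha)$. This ratio is at most $1$, so it is feasible.

**(c)** *Unital hypotheses.* Apply Lemma 3 with $G=I$ and $K=\Pi K_k$. Here $\kappa=t/N$, so Eq. (S3) gives

$$
\Phi(\mathcal K)\le\eta+\Delta+\frac tN\,\tau\big(\Pi\,\mathcal K(I)\big).
$$

If $\Lambda$ is unital, then $\mathcal K(I)=I$, and the limiting fidelity is at most $\alpha^2$. The choice $\mathcal K=\mathrm{id}$ attains it, by the term $P=I$ in Eq. (S2). A unitary circuit with $a$ clean ancilla qubits has $\mathcal K(I)\le2^aI$, which gives the bound quoted in the Discussion.

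*Hypotheses that fit the labels.* An exact fit means $K_k\psi_j=c_{kj}\psi_j$ for some scalars $c_{kj}$. Trace preservation and $\langle\psi_i|\psi_j\rangle\ne0$ imply $\sum_k\overline{c_{ki}}c_{kj}=1$ for all $i,j$. So the unit vector $(c_{kj})_k$ does not depend on $j$. After a unitary mixing of the Kraus operators, we have $K_0\Pi=\Pi$ and $K_k\Pi=0$ for $k\ge1$. Since $K_0$ is a contraction, also $\Pi K_0=\Pi$.

By Lemma 3 with $G=I$ and $K=\Pi$, the operator $K_0$ contributes at most $\alpha^2+o(1)$ to the mean of Eq. (S3). For $k\ge1$ we have $K_k=K_k\Pi^\perp$, so we may use Lemma 3 with $G=\Pi^\perp$. By Eq. (S14), $\kappa\le w(1-\alpha)h_u(0)+o(1)$. Also $\sum_{k\ge1}\|K_k\|_\tau^2\le1-t/N$. The limiting fidelity is therefore at most

$$
\alpha^2+w(1-\alpha)^2h_u(0)=F_{\rm fit}.
$$

To attain this value, put $B=\Pi^\perp\overline\Pi\,\Pi^\perp$. Take the Kraus operators $\Pi$ and $n^{-1/2}\,\Pi Z_v^\dagger B^{-1/2}$, one for each site $v$, completed by the projector onto $\ker B\cap\ker\Pi$. This channel fits the labels. As in Sec. SI D,

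$$
\Phi\ge(t/N)^2+\min_vw_{\{v\}}\,\big[\tau(\sqrt B)\big]^2 .
$$

By Eq. (S15), $\mathbb E\|B-h_u(0)\Pi^\perp\|_\tau\to0$. Equation (S1) shows that the mean of the right side tends to $F_{\rm fit}$.

Finally, $\sqrt{F_{\rm fit}}$ is the maximum over $\lambda$ of $\alpha\sqrt{1-\lambda}+(1-\alpha)\sqrt{\lambda wh_u(0)}$, and it is attained at some $\lambda>0$. At that value, $\int\sqrt{g_\lambda}\,d\mu$ is strictly larger. Hence $F>F_{\rm fit}>\alpha^2$. ∎

## SV. Average risk with several copies of the test state

### A. Proof of Theorem 3(a)

Lemma 2 gives $\liminf R_m^*\ge1-\alpha$. Extra copies can be discarded, so it suffices to attain this value for $m=2$. The test ensemble is regular with $w>0$.

On two copies, define

$$
O=\frac1n\sum_vO_v,\qquad O_v=\sum_{Q\ne I}Q_v\otimes Q_v^\dagger=d\,\mathrm{SWAP}_v-I,
$$

where $Q_v$ runs over the Pauli operators at site $v$. For a Pauli operator $P$, put $c_v=d^2-1$ if $P$ acts trivially at $v$, and $c_v=-1$ otherwise. This is the sum of the commutation phases of $P$ with the operators $Q_v\ne I$.

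In the state $Px\otimes x$, averaged over $x$, the operator $O_v$ therefore has mean $c_vw_{\{v\}}$. For $v\ne v'$, the product $O_vO_{v'}$ has mean $c_vc_{v'}w_{\{v,v'\}}$. By (R1) and (R3), uniformly in $P$,

$$
\mathbb E_x\|(O-o_P)(Px\otimes x)\|^2\to0,\qquad o_P=w\big(d^2-1-d^2|P|/n\big).
$$

Let $\Theta$ be the spectral projector of $O$ onto the values at least $o_I-wd^2/200$. For $P\notin\mathcal L$, we have $o_P\le o_I-wd^2/100$. Chebyshev's inequality gives

$$
\mathbb E_x\|(I-\Theta)(x\otimes x)\|^2\to0,\qquad
\max_{P\notin\mathcal L}\mathbb E_x\|\Theta(Px\otimes x)\|^2\to0 .
\tag{S17}
$$

Expand $\Pi-(t/N)I=\sum_{P\ne I}\beta_PP$. By Pauli invariance of the training ensemble, the coefficients $\beta_P$ are centered and uncorrelated. Efron–Stein gives $\mathbb E|\beta_P|^2\le1/N$, and Parseval's identity gives $\sum_P|\beta_P|^2\le1$. Split the sum at $\mathcal L$ and use Eq. (S17):

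$$
\mathbb E\,\big\|\Theta\big((\Pi-t/N)x\otimes x\big)\big\|^2\le|\mathcal L|/N+o(1)\to0 .
\tag{S18}
$$

Write $\simeq$ for equality up to a vector whose mean squared norm tends to zero. Put $B=\Theta(\Pi\otimes I)\Theta$. Equations (S17) and (S18) give $B(x\otimes x)\simeq\alpha\,x\otimes x$. Since $|\sqrt s-\sqrt\alpha|\le|s-\alpha|/\sqrt\alpha$, it follows that $\sqrt B(x\otimes x)\simeq\sqrt\alpha\,x\otimes x$.

Take a polar decomposition $(\Pi\otimes I)\Theta=U\sqrt B$ with $U$ unitary. Then

$$
\sqrt\alpha\;U(x\otimes x)\simeq(\Pi\otimes I)\Theta(x\otimes x)\simeq\Pi x\otimes x .
$$

Let $\mathcal K$ apply $U$ and discard the second copy. Since $\mathbb E\|\Pi x\|^2=t/N$,

$$
\mathbb E\,\Phi(\mathcal K)\ge\big|\mathbb E\,\langle\Pi x\otimes x|U|x\otimes x\rangle\big|^2\to\alpha .
$$

Lemma 2 completes the proof. ∎

### B. Proof of Theorem 3(b)

Condition on $\Pi$, and write $x=\sqrt a\,y+\sqrt{1-a}\,z$. For the Haar ensemble, $a$, $y$ and $z$ are independent. The vectors $y$ and $z$ are uniform unit vectors in the range and kernel of $\Pi$. The variable $a$ has the law $\mathrm{Beta}(t,N-t)$, so $a\to\alpha$ in probability. We have

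$$
\Phi(\mathcal K)=\mathbb E\;a\,\langle y|\mathcal K(|x\rangle\langle x|^{\otimes m})|y\rangle .
$$

Average over the phase of $z$. The input becomes $(1-a)^m|z\rangle\langle z|^{\otimes m}$ plus a positive operator of trace $1-(1-a)^m$. The first part is independent of $y$, so it contributes at most $1/t$. Thus

$$
\Phi(\mathcal K)\le\mathbb E\,a\big[1-(1-a)^m\big]+1/t .
$$

Now measure $\Pi$ on every copy, and output a copy that passes if there is one. This produces $y$ with probability $1-(1-a)^m$, so it attains the first term. Letting $n\to\infty$ and applying Lemma 2 proves the claim. ∎
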